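# How Many Rounds Does Distributed Online Gradient Descent Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods are often run in rounds: the step size is constant within a round, and each round continues from where the previous one stopped. The distributed online gradient descent algorithm of Tsianos and Rabbat has this form and uses about $\log T$ rounds for $T$ steps. We determine the smallest worst-case regret achievable with $K$ rounds of any predetermined lengths and step sizes. For $\sigma$-strongly convex, $L$-Lipschitz costs on a fixed network of $n$ nodes it is, as $K,T\to\infty$,
$$(1+o(1))\,\frac{nL^2}{\sigma}\Big(\frac\gamma2\ln T+\frac{3\sqrt{\gamma T}}{K}\Big).$$
Here $\gamma$ is the value of a semidefinite program in the consensus matrix, and $\gamma=1$ for one processor. Logarithmic regret therefore takes order $\sqrt T/\ln T$ rounds. We also give an exact formula for the worst-case regret of online gradient descent under every schedule with steps at most $1/\sigma$. Finally, doubling rounds have linear regret, and this becomes logarithmic exactly when each restart moves at least a third of the way from the last iterate to the average of the round.

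## I. Introduction

This work concerns gradient methods for controlling the regret
$$R(T)=\sum_{t=1}^T\sum_{i=1}^n f_i^t(w_i(t))-\min_{w\in\mathcal W}\sum_{t=1}^T\sum_{i=1}^n f_i^t(w),\tag{1}$$
where node $i$ of a network plays $w_i(t)$ and then receives a strongly convex cost $f_i^t$. For this setting Tsianos and Rabbat [1] proposed *distributed online gradient descent* (DOGD). After each round it halves the step size, doubles the round length and continues from the last iterate. They consider independent and batch data. We ask how many rounds such a method needs when the costs are arbitrary.

On one processor, a single round gives regret $O(\sqrt T)$ [2]. Changing the step at every iteration gives $O(\log T)$ [3], which is optimal [4]. Between these extremes, the standard analysis [3], [5] bounds the regret of steps $\eta_t$ on a set of diameter $D$ by
$$\frac{D^2}{2}\sum_t\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}-\sigma\Big)_++\frac{L^2}2\sum_t\eta_t,\qquad \frac1{\eta_0}:=0.$$
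With $K$ rounds this bound is $\Omega(\min\{\sqrt T,T/K\})$, so it certifies logarithmic regret only for $K=\Omega(T/\log T)$.

The closest work is that of Meunier and Hendrickx [6]. They find the optimal unrestricted schedule, prove it unique, and compute the exact regret of every constant step when $\sigma=0$. For stochastic optimization, logarithmically many step sizes are known to work well [7], [8]. Lazy projection with periodic resets and one step size is studied in [9]. Work on networks [10]–[12] has concentrated on the role of the spectral gap.

We show that the true order is $\log T+\sqrt T/K$, and we find both leading constants on every fixed network with symmetric weights. The lower bound holds for all predetermined schedules with $K$ distinct step sizes, however often they switch among them. To our knowledge both bounds are new even for one processor.

Section II fixes the setting and Section III describes the algorithm. Section IV states and proves the main results. Section V treats other restart points, and Section VI lists open questions.

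## II. Online Convex Optimization

Let $\mathcal W\subseteq\mathbb R^d$ be closed and convex with $0\in\mathcal W$, and let $\Pi_{\mathcal W}$ be the Euclidean projection onto it. The costs form an arbitrary sequence.

### A. Assumptions

**Assumption 1.** Every cost $f$ is $\sigma$-strongly convex. Thus $f(u)\ge f(w)+\langle g,u-w\rangle+\frac\sigma2\|u-w\|^2$ for $u,w\in\mathcal W$ and $g\in\partial f(w)$.

**Assumption 2.** At every point of $\mathcal W$, the subgradient supplied for each cost has norm at most $L$.

Together these imply $\operatorname{diam}\mathcal W\le 2L/\sigma$.

### B. Example: One Drop in the Step Size

The following rough calculation is only motivation. Take $n=d=\sigma=L=1$, and let the inverse step size jump from $\lambda$ to $\lambda+\Delta$. An adversary can push the iterate to distance $r$ from the comparator just before the jump and pull it back just after. The linear terms of the regret gain $\Delta r^2/2$. The trip takes about $2\lambda r$ steps, during which curvature takes back about $\lambda r^3/3$.

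The best choice of $r$ gains $\Delta^3/(6\lambda^2)$. The standard bound instead charges an amount linear in $\Delta$.

### C. The Distributed Setting

Nodes average their states using a consensus matrix $P$ supported on the edges of the network and the diagonal. We allow $n=1$.

**Assumption 3.** $P$ is symmetric and doubly stochastic, and $\beta:=\|P-\frac1n\mathbf 1\mathbf 1^{\top}\|_2<1$.

We stack the vectors of the nodes as the rows of a matrix $X$ and write $\langle X,Y\rangle=\frac1n\sum_i\langle x_i,y_i\rangle$ and $\|X\|^2=\langle X,X\rangle$. The network enters our results through
$$\gamma=\max\big\{2\langle Y,(I+P)^{-1}Y\rangle:\ y_1,\dots,y_n\in\mathbb R^n,\ \|y_i\|\le1\big\}.\tag{2}$$
This is a semidefinite program in the Gram matrix of the $y_i$, of the type used for Max-Cut [13]. Its value is unchanged in higher dimension. Clearly $1\le\gamma\le2/(1+\lambda_{\min}(P))$, so $\gamma\le2$ whenever $P$ is positive semidefinite.

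## III. Algorithm

A *schedule* consists of step sizes $a_k>0$ and round lengths $T_k$ summing to $T$. It may depend on $T,\sigma,L,P$, but not on the costs. Round $k$ starts at time $s_k$, and $\eta_t$ denotes the step size at time $t$.

**Algorithm 1 (DOGD with a general schedule).** Set $z_i(1)=w_i(1)=0$. For $t=1,\dots,T$, each node $i$ does the following.

1. Play $w_i(t)$ and receive $g_i(t)\in\partial f_i^t(w_i(t))$.
2. Set $z_i(t+1)=\sum_jp_{ij}z_j(t)-\eta_tg_i(t)$.
3. Set $w_i(t+1)=\Pi_{\mathcal W}[z_i(t+1)]$.
4. If $t$ ends a round, reset $z_i(t+1)\leftarrow w_i(t+1)$.

Within a round this is a distributed form of lazy projection [2]. With $n=1$ and rounds of length one, it is ordinary projected online gradient descent. The pseudocode of [1] discards the last update of each round, whereas we keep it.

Let $\mathcal R_K(T)$ be the infimum, over schedules with at most $K$ rounds, of the supremum of $R(T)$ over all $d$, $\mathcal W$ and costs satisfying Assumptions 1 and 2.

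## IV. Regret Analysis

**Theorem 1.** Fix $P$ satisfying Assumption 3. As $\min\{K,T\}\to\infty$,
$$\mathcal R_K(T)=(1+o(1))\,\frac{nL^2}{\sigma}\Big(\frac\gamma2\ln T+\frac{3\sqrt{\gamma T}}K\Big).$$
The lower bound holds for every schedule with at most $K$ distinct step sizes, whatever its number of rounds. It uses quadratic costs in dimension at most $n+2$.

The duality behind the lower bound also gives an exact result. As in [6], it bounds only the subgradients that are actually received. We place no restriction on the diameter.

**Theorem 2.** Run projected online gradient descent with steps $\eta_1,\dots,\eta_T\in(0,1/\sigma]$. Over all $\mathcal W$ and all $\sigma$-strongly convex costs whose received subgradients have norm at most $L$,
$$\sup R(T)=\frac{L^2}2\min_\mu\sum_{t=1}^T\Big[\mu_t\eta_t^2+\frac{(1-\mu_t\eta_t)^2}{\sigma+\mu_{t-1}-\mu_t}\Big].\tag{3}$$
The minimum is over $\mu_0=0$ and $0\le\mu_t\le\mu_{t-1}+\sigma$, with $0/0=0$ and $x/0=\infty$ for $x>0$.

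*Remark 1:* Formula (3) compares the inverse steps with a sequence $\mu$ that grows by at most $\sigma$ per step, and charges the *square* of their relative difference.

*Remark 2:* With $n=\gamma=1$, Theorem 1 also holds for ordinary projected online gradient descent with $K$ distinct step sizes. Indeed, for $n=1$, Lemmas 2 and 3 below remain true if $z$ is reset at every step.

*Remark 3:* The spectral gap affects only the $o(1)$ in Theorem 1, because (1), which is the regret defined in [1], charges each node for its own costs. In [11], [12], all costs are instead evaluated at the plays of one node. On a fixed network the optimal order is then still $\ln T+\sqrt T/K$. For the lower bound, give all nodes the same costs and use the case $n=1$. For the upper bound, the two regrets differ by at most $2n^{3/2}L\sum_t\delta_t$, which is controlled by Lemma 3 and (8) below.

We first prove some intermediate results. Rescaling $w$ by $\sigma/L$, costs by $\sigma/L^2$ and steps by $\sigma$, we assume $\sigma=L=1$ in all proofs. Put
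$$B=\gamma\ln T+6\sqrt{\gamma T}/K,$$
so that $B\to\infty$ and $B=o(T)$. Fix a small $\varepsilon\in(0,1/10)$. Constants in $O(\varepsilon)$ are absolute, and $C$ denotes constants depending only on $\varepsilon$ and $P$.

### A. Regret and Score

For a comparator $u\in\mathcal W$, let $X_t$ and $G_t$ have rows $x_i(t)=w_i(t)-u$ and $g_i(t)$. Define the *score*
$$S=\sum_{t=1}^T\big(2\langle G_t,X_t\rangle-\|X_t\|^2\big).$$
By Assumption 1, $R(T)\le nS/2$ when $u$ is the minimizer in (1). We also need a converse.

**Lemma 1.** Suppose $X_{t+1}=PX_t-\eta_tG_t$ for $t<T$, and all rows of $X_1$ equal $-u$. Let $\mathcal W$ contain $u$ and the points $w_i(t)=u+x_i(t)$ for $t\le T$. Then the costs
$$f_i^t(w)=\langle g_i(t),w-w_i(t)\rangle+\tfrac12\|w-w_i(t)\|^2\tag{4}$$
give $R(T)\ge nS/2$. Their gradients on $\mathcal W$ have norm at most $\max\|g_i(t)\|+\operatorname{diam}\mathcal W$.

*Proof.* By induction the algorithm plays the points $w_i(t)$, and projections and resets have no effect on them. Now compare with $u$. ∎

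### B. Analysis of One Round

The next lemma extends the lazy projection bound of [2] to networks.

**Lemma 2.** If a round with step $a$ starts at time $s$ and contains the times $s,\dots,s'-1$, then
$$\sum_{t=s}^{s'-1}2\langle G_t,X_t\rangle\le\frac{\|X_s\|^2-\|X_{s'}\|^2}{a}+\gamma a(s'-s).$$

*Proof.* Let $N_t$ have rows $z_i(t)-w_i(t)$, taken before any reset when $t=s'$. Then $N_s=0$. Each row of $N_t$ is an outer normal of $\mathcal W$ at $w_i(t)$. Both $u$ and $\sum_jp_{ij}w_j(t+1)$ lie in $\mathcal W$, so
$$\langle N_t,X_t\rangle\ge0,\qquad\langle PN_t,X_{t+1}\rangle=\langle N_t,PX_{t+1}\rangle\le\langle N_t,X_t\rangle.$$
The update reads $aG_t=PX_t-X_{t+1}+PN_t-N_{t+1}$. With $E=X_t-X_{t+1}$ and $F=X_t+X_{t+1}$, expansion gives
$$2\langle PX_t-X_{t+1},X_{t+1}\rangle=\|X_t\|^2-\|X_{t+1}\|^2-\tfrac12\langle E,(I+P)E\rangle-\tfrac12\langle F,(I-P)F\rangle.$$
Put $\Phi_t=\|X_t\|^2+2\langle N_t,X_t\rangle$. Since $I-P\succeq0$,
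$$2a\langle G_t,X_t\rangle\le\Phi_t-\Phi_{t+1}+2a\langle G_t,E\rangle-\tfrac12\langle E,(I+P)E\rangle.$$
Maximizing over $E$ bounds the last two terms by $2a^2\langle G_t,(I+P)^{-1}G_t\rangle\le\gamma a^2$. Sum over $t$. ∎

### C. Bounding the Movement

Let $r_t=\|X_t\|$. Let $\bar z(t)$ be the average of the $z_i(t)$, and put $\delta_t^2=\frac1n\sum_i\|z_i(t)-\bar z(t)\|^2$. We use a network error argument of the usual kind [1], [10].

**Lemma 3.** Suppose $a_k\le8a_{k+1}$ and $\beta^{T_k}\le1/16$ for all $k$. Then for $s_k\le t,t'\le s_{k+1}$,
$$\delta_t\le\frac{16a_k}{1-\beta},\qquad|r_t-r_{t'}|\le a_k\Big(|t-t'|+\frac{32}{1-\beta}\Big).$$

*Proof.* An update gives $\delta_{t+1}\le\beta\delta_t+a_k$. A reset does not increase $\delta$, because $\delta^2=\frac1{2n^2}\sum_{i,j}\|z_i-z_j\|^2$ and projection is nonexpansive.

If the first bound holds at time $s_k$, it therefore holds throughout the round. Moreover,
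$$\delta_{s_{k+1}}\le\frac{\delta_{s_k}}{16}+\frac{a_k}{1-\beta}\le\frac{2a_k}{1-\beta}\le\frac{16a_{k+1}}{1-\beta}.$$
Induction from $\delta_1=0$ proves the first bound. Within the round, $\bar z$ moves by at most $a_k$ per step. The triangle inequality and nonexpansiveness give the second bound. ∎

### D. Analysis over Multiple Rounds

**Lemma 4.** $\mathcal R_K(T)\le(1+o(1))\,nB/2$.

*Proof.* We may assume $K\le\sqrt{T/\ln T}$, since reducing $K$ to that value changes $B$ by $o(B)$. Put $c=33/(1-\beta)$, and let $Q$ be a sufficiently large constant depending on $\varepsilon$ and $P$.

*The schedule.* Define
$$\Lambda=\tfrac13K\sqrt{\gamma T},\qquad\lambda_k=1/a_k=Qk+\Lambda(k/K)^3,\qquad\Delta_k=\lambda_{k+1}-\lambda_k\ge Q.$$
Call jump $k\in\{1,\dots,K-1\}$ *early* if $k<\varepsilon^2K$, and *late* otherwise. Put $\ell_k=\lceil(1+\varepsilon)\Delta_k/2\rceil$ for early jumps, $\ell_k=\lceil\Delta_k\rceil$ for late jumps, and $\ell_0=0$.

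Round $k<K$ has length $\ell_{k-1}+\ell_k$, and round $K$ takes the remaining steps. This is possible because $\sum_k2\ell_k\le4\lambda_K=o(T)$. All rounds have length at least $Q/2$, and $\lambda_{k+1}\le8\lambda_k$, so Lemma 3 applies.

Assign to jump $k$ the last $\ell_k$ steps of round $k$ and the first $\ell_k$ steps of round $k+1$. These windows are disjoint. Lemma 2 and $r_1\le2$ give
$$S\le\gamma\sum_t\eta_t+4\lambda_1+\sum_{k<K}J_k,\qquad J_k=\Delta_kr_{s_{k+1}}^2-\sum_{t\in\text{window }k}r_t^2.\tag{5}$$

*One jump.* Write $\Delta=\Delta_k$ and $y=(\lambda_kr_{s_{k+1}}-c)_+$. By Lemma 3 and comparison of a sum with an integral,
$$\lambda_k^2J_k\le\Delta(y+c)^2-2\int_0^{\ell_k}(y-v)_+^2\,dv.$$
For an early jump, integrate only up to $(1+\varepsilon)\Delta/2$. Using $(y-v)_+^2\ge y^2-2yv$ and $c\le\Delta$, we get
$$\lambda_k^2J_k\le-\varepsilon\Delta y^2+4\Delta^2y+\Delta^3\le5\Delta^3/\varepsilon.$$
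For a late jump, use the identity
$$2\int_0^\Delta(y-v)_+^2dv-\Delta y^2+\frac{\Delta^3}3=(y-\Delta)^2\,\frac{2\min\{y,\Delta\}+\Delta}{3}\ \ge\ \frac\Delta3(y-\Delta)^2.$$
Maximizing over $y$ gives $\lambda_k^2J_k\le\Delta^3/3+2c\Delta^2+4c^2\Delta\le(1+\varepsilon)\Delta^3/3$.

*All jumps.* Let $\nu_k=3+3/k+1/k^2\le7$. Then $\Delta_k=Q+\nu_kk^2\Lambda/K^3$ and $\Delta_k/\lambda_k\le\nu_k/k$, so
$$\Delta_k^3/\lambda_k^2\le49Q/k^2+\nu_k^3\Lambda/K^3.\tag{6}$$
There are at most $\varepsilon^2K$ early jumps, and $\nu_k=3+o(1)$ for late jumps. Hence
$$4\lambda_1+\sum_kJ_k\le(9+O(\varepsilon)+o(1))\,\Lambda/K^2+C.\tag{7}$$

*The sum of the steps.* Since $x\le\ln(1+x)+x^2/2$ for $x\ge0$, we have $\sum_k\Delta_k/\lambda_k\le\ln T+C$. Early jumps have $2\ell_k\le(1+2\varepsilon)\Delta_k$. Over late jumps, $\sum2\ell_k/\lambda_k\le\sum28/k\le C$. Thus
$$\sum_t\eta_t\le\sum_k\frac{2\ell_k}{\lambda_k}+\frac T\Lambda\le(1+2\varepsilon)\ln T+\frac T\Lambda+C.\tag{8}$$
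Finally $\gamma T/\Lambda+9\Lambda/K^2=6\sqrt{\gamma T}/K$. So (5), (7) and (8) give $S\le(1+O(\varepsilon)+o(1))B$, and $\varepsilon$ is arbitrary. ∎

### E. The Adversary's Problem and Its Dual

Performance estimation [14], [15] describes a worst case by a semidefinite program in a Gram matrix. Here one $2\times2$ matrix per step suffices, which makes the dual explicit. We include a price $\pi_t$ on the gradients for later use.

**Lemma 5.** Let $\eta_t\in(0,1]$, $\pi_t\in[0,1]$, $\rho>0$ and $H_t=\min\{1,\rho/\eta_t\}$. Let $V$ be the maximum of
$$\sum_{t=1}^T\big(2\langle g_t,x_t\rangle-\|x_t\|^2-\pi_t\|g_t\|^2\big)$$
over $x_t,g_t\in\mathbb R^2$ with $\|x_t\|\le\rho$, $\|g_t\|\le H_t$, and $x_{t+1}=x_t-\eta_tg_t$ for $t<T$. Then $V=\inf_\mu\sum_t\phi_t$ over nonnegative sequences with $\mu_0=\mu_T=0$, where
$$d_t=1+\mu_{t-1}-\mu_t,\qquad e_t=|1-\mu_t\eta_t|,$$
$$\phi_t=\max_{0\le r\le\rho,\ 0\le h\le H_t}\big\{2e_trh-d_tr^2+(\mu_t\eta_t^2-\pi_t)h^2\big\}.\tag{9}$$

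*Proof.* The triple $(v_t,b_t,c_t)=(\|x_t\|^2,\langle g_t,x_t\rangle,\|g_t\|^2)$ lies in the compact convex set
$$\{0\le v\le\rho^2,\ 0\le c\le H_t^2,\ b^2\le vc\}.$$
The recursion implies the linear constraints $q_t:=v_t-2\eta_tb_t+\eta_t^2c_t-v_{t+1}=0$ for $t<T$. Conversely, any such triples are realized in the plane, one step at a time.

Add $\sum_{t<T}\mu_tq_t$ to the objective. The result is affine in the triples and in $\mu$, and the triples range over a compact convex set. By the minimax theorem [16] we may exchange the maximum over triples with the infimum over $\mu$. This gives $V=\inf\sum_t\phi_t$ over *real* $\mu$.

It remains to show that replacing $\mu$ by its positive part $\mu^+$ does not increase $\sum_t\phi_t$. Put $\rho_0=\min\{\rho,1\}$, so that $\eta_tH_t\le\rho_0\le H_t$. We choose maximizers $(r_t,h_t)$ in (9) for $\mu^+$ with two properties.

* *If $\mu_t^+=0$, then $r_t\le\rho_0$.* Here $e_t=1\le d_t$, so every maximizer has $r_t=\min\{\rho,h_t/d_t\}$.
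* *If $\mu_{t-1}^+=0$, then $r_t\ge\rho_0$.* Here $d_t=1-\mu_t^+\le e_t$. On the diagonal $r=h$, the form in (9) is at least $\mu_t^+(1-\eta_t)^2h^2\ge0$. By homogeneity, some maximizer has $r=\rho$ or $h=H_t$. In the second case the form is nondecreasing in $r\in[0,\rho_0]$, so we can take $r\ge\rho_0$.

Whenever $\mu_t<0$, the corresponding triples have $q_t=(r_t-\eta_th_t)^2-r_{t+1}^2\le0$. At these triples, the Lagrangian for $\mu$ is therefore at least the maximum of the Lagrangian for $\mu^+$. ∎

Taking $h=0$ in (9) shows that $\phi_t\ge\rho^2(-d_t)_+\ge0$. Since $\sum_{s\le t}d_s=t-\mu_t$, it follows that
$$\mu_t\le t+\rho^{-2}\sum_s\phi_s,\qquad\sum_{s\le t}|d_s|\le t+2\rho^{-2}\sum_s\phi_s.\tag{10}$$

### F. Proof of Theorem 2

Let $\mu$ be feasible in (3), and write $x_t=w(t)-u$. Projection gives $\|x_{t+1}\|\le\|x_t-\eta_tg_t\|$, so
$$2\langle g_t,x_t\rangle-\|x_t\|^2+\mu_t\|x_{t+1}\|^2-\mu_{t-1}\|x_t\|^2\le2e_t\|x_t\|-d_t\|x_t\|^2+\mu_t\eta_t^2\le\frac{e_t^2}{d_t}+\mu_t\eta_t^2.$$
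Summing proves "$\le$" in (3). In particular, $R^*=\sup R(T)$ is finite.

For the converse, use Lemma 5 with $\pi_t=0$ and $\rho\ge1$. Lemma 1 with $\mathcal W=\mathbb R^2$ gives $V\le2R^*$. Choose $\mu^\rho$ with $\sum_t\phi_t\le2R^*+1/\rho$. By (10), a subsequence converges as $\rho\to\infty$. Its limit $\mu\ge0$ satisfies
$$\sum_t\big(2e_tr_t-d_tr_t^2+\mu_t\eta_t^2\big)\le2R^*\quad\text{for all }r_1,\dots,r_T\ge0.$$
This forces $d_t\ge0$, and maximizing over the $r_t$ proves "$\ge$". ∎

### G. Proof of Theorem 1

Lemma 4 is the upper bound. For the lower bound, fix a schedule with at most $K$ distinct steps and put $U=\frac2n\sup R(T)$. We may assume $U\le B$. We combine a planar trajectory, which exploits changes of the step size, with a fast oscillation across the network.

**Step 1: Few steps exceed 1.** Let $M$ be the number of times with $\eta_t>1$. Take $\mathcal W=[-\frac14,\frac14]$ and $u=0$. Give all nodes the same cost (4), where $|g(t)|\in\{\frac14,\frac12\}$ and $g(t)$ has the sign of $w(t)$, positive if $w(t)=0$. Assumption 2 holds, and step $t$ contributes at least $|w(t)|/8$ to the regret per node.

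If $\eta_t>1$, the two candidates for $z(t+1)$ are more than $\frac14$ apart, so we can make $|w(t+1)|\ge\frac18$. Hence $U\ge(M-1)/32$, which gives $M\le32B+1$.

From now on $\eta_t$ denotes the truncated step $\min\{\eta_t,1\}$. It still takes at most $K$ values. We undo the truncation in Step 3.

**Step 2: Oscillating blocks.** We adapt to networks the usual oscillating example for a constant step [17]. Let $Y$ attain (2), let $\Xi=(I+P)^{-1}Y$, and let $\xi$ be the largest row norm of $\Xi$. Choose a large integer $q$, put $m=q^2$, and then choose a small $\bar\eta\in(0,1)$. These choices depend only on $\varepsilon$ and $P$.

Cut time into blocks of $m$ steps, ignoring any remainder. For a block $I$ put $\eta_I=\min_{t\in I}\eta_t$. Call $I$ *good* if
$$\max_{t\in I}\eta_t\le\min\{\bar\eta,(1+3\varepsilon)\eta_I\}.$$
Let $\chi_j=\min\{1,j/q,(m-j)/q\}$. At step $j=0,\dots,m-1$ of a good block, set
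$$X_t'=(-1)^j\chi_j\eta_I\,\Xi,\qquad G_t'=(-1)^j\frac{\eta_I}{\eta_t}\big(\chi_jY+(\chi_{j+1}-\chi_j)\Xi\big).$$
Elsewhere set both to zero. Then $X'_{t+1}=PX_t'-\eta_tG_t'$, and $X'$ vanishes at block boundaries. The rows of $X_t'$ have norm at most $\xi\bar\eta\le\varepsilon$, and those of $G_t'$ at most $1+\xi/q\le1+\varepsilon$.

Step $j$ has score at least
$$\eta_I\Big(\frac{\gamma\chi_j^2}{1+3\varepsilon}-\frac{2\xi^2}q-\xi^2\bar\eta\Big).$$
At least $m-2q$ of the $\chi_j$ equal $1$. So the score of the block is at least $(1-4\varepsilon)\gamma m\eta_I$.

**Step 3: Combining the trajectories.** Put $\pi_t=\gamma m\eta_I$ if $t$ lies in a good block $I$, and $\pi_t=0$ otherwise. Then $\pi_t\le\gamma m\min\{\eta_t,\bar\eta\}\le\frac12$.

Apply Lemma 5 with $\rho=\varepsilon$, and give its optimal trajectory $(x_t,g_t)$ to every node. In $n$ further coordinates add $(X',G')$, multiplied on block $I$ by $\big(1-\sum_{t\in I}\|g_t\|^2\big)_+^{1/2}$.

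The combined trajectory satisfies the recursion of Lemma 1. Its positions have norm at most $2\varepsilon$, and its gradients at most $1+\varepsilon$. The prices already subtracted in $V$ cover the loss caused by the block multipliers. The score is therefore at least
$$V+(1-4\varepsilon)\gamma A,\qquad A=\sum_{I\text{ good}}m\eta_I.$$

A truncated step lies in no good block and has $\|x_t\|,\|g_t\|\le\varepsilon$. Dividing $g_t$ by the true step size preserves the trajectory and loses at most $2\varepsilon^2$ of score.

Now take $\mathcal W$ to be the ball of radius $2\varepsilon$ about $u$. Shrink the trajectory, the gradients and the ball by the factor $1+5\varepsilon$, so that Assumption 2 holds. Lemma 1 gives
$$(1+5\varepsilon)^2U\ge V+(1-4\varepsilon)\gamma A-2\varepsilon^2(32B+1).\tag{11}$$
In particular $V+1\le4B$ for large $T$. By Lemma 5, fix $\mu\ge0$ with $\sum_t\phi_t\le V+1\le4B$, and put $\Lambda=\max_t\mu_t$. We bound $A$ and $V$ in terms of $\Lambda$.

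**Step 4: A lower bound on $A$.** Put $D=m/\varepsilon$. Call time $t$ *regular* if $|d_t|\le D$, $e_t\le\varepsilon$ and $\eta_t\le\bar\eta$. An irregular time with $|d_t|\le D$ has $\phi_t\ge1/C$, for the following reasons.

* If $e_t>\varepsilon$, take $h=\varepsilon$ and $r=\varepsilon^2/D$ in (9). This gives $\phi_t\ge\varepsilon^4/D-\gamma m\bar\eta\varepsilon^2\ge\varepsilon^4/(2D)$.
* Otherwise $\eta_t>\bar\eta$, so $\pi_t=0$. Taking $h=\varepsilon$ and $r=0$ gives $\phi_t\ge(1-\varepsilon)\bar\eta\varepsilon^2$.

Together with (10), this shows that at most $t/D+CB$ of the first $t$ times are irregular. Hence at least $(1-\varepsilon)t-CB$ of them lie in blocks consisting entirely of regular times. In particular, $\Lambda>0$.

On such a block, $\mu$ is at least $(1-\varepsilon)/\bar\eta$ and varies by at most $mD$. The ratio of any two of its steps is at most
$$\frac{1+\varepsilon}{1-\varepsilon}\Big(1+\frac{mD\bar\eta}{1-\varepsilon}\Big)\le1+3\varepsilon,$$
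so the block is good. For each $t$ in it, (10) gives
$$\eta_I\ge\frac{1-4\varepsilon}{\mu_t}\ge(1-4\varepsilon)\psi(t),\qquad\psi(t)=\max\Big\{\frac1{t+CB},\frac1\Lambda\Big\}.$$
Since $\psi$ is nonincreasing, summation by parts yields $A\ge(1-5\varepsilon)\sum_{\lceil2CB\rceil<t\le T}\psi(t)$. Use the first entry of $\psi$ for $t\le\varepsilon T$ and the second afterwards. As $\ln B+C=o(B)$,
$$A\ge(1-O(\varepsilon))(\ln T+T/\Lambda)-o(B).\tag{12}$$

**Step 5: A lower bound on $V$.** Define $\omega(y)=\min\{\varepsilon/4,\ \min_t|1-y\eta_t|\}$. We claim that if $s=\mu_t-\mu_{t-1}>0$ and $\mu_{t-1}<y\le\mu_t$, then
$$\phi_t\ge s\big(4\omega(y)^2-C/y\big).\tag{13}$$
Note that $d_t=1-s$ and $4\omega^2\le\varepsilon^2/4$. There are four cases.

* If $s\ge2$, then $\phi_t\ge\varepsilon^2(s-1)\ge\varepsilon^2s/2$.
* If $s<2$ and $\mu_t\eta_t>2$, then $r=h=\varepsilon$ gives $\phi_t\ge\varepsilon^2/2$.
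* If $y<2/\varepsilon$, the right side of (13) is negative for $C\ge1$.
* Otherwise $s<2$ and $\eta_t\le2/y\le\varepsilon$, so $H_t=1$.

In the last case put $\bar e=\min\{e_t,\varepsilon/4\}$ and take $h=1$. The choices $r=2\bar e$ and $r=\bar e$, together with $\phi_t\ge0$, give
$$\phi_t\ge\max\{4s\bar e^2-\pi_t,\ \bar e^2-\pi_t,\ 0\}\ge4s(\bar e^2-\pi_t).$$
Here the first entry suffices when $s\ge\frac14$, and the other two when $s<\frac14$. Also $\bar e\ge\omega(y)-2\eta_t$, so $\bar e^2\ge\omega(y)^2-\varepsilon\eta_t$. Since $\pi_t\le\gamma m\eta_t$ and $\eta_t\le2/y$, this proves (13).

It follows that $\phi_t\ge\int_{\mu_{t-1}}^{\mu_t}(4\omega^2-C/y)_+\,dy$ whenever $\mu$ increases. These intervals cover $(0,\Lambda]$. Lemma 6 in the Appendix then gives, for large $K$,
$$V\ge4\int_{\varepsilon^3\Lambda}^\Lambda\omega(y)^2dy-C\ge(1-O(\varepsilon))\frac{9\Lambda}{K^2}-o(B).\tag{14}$$

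Insert (12) and (14) into (11). For every $\Lambda>0$ we have $9\Lambda/K^2+\gamma T/\Lambda\ge6\sqrt{\gamma T}/K$. Therefore $U\ge(1-O(\varepsilon)-o(1))B$, uniformly over schedules. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## V. Extension to Averaged Restarts

Theorem 1 depends on continuing from the last iterate. The stochastic Epoch-GD method of Hazan and Kale [7] restarts from the average of the previous round instead. We now find how much averaging is needed.

Use the doubling schedule $T_k=2^{k-1}T_1$, $a_k=2/(\sigma T_k)$. The choice $T_1=2/\sigma$ is the one analyzed in [1]. At the end of round $k$, reset both $z_i$ and $w_i$ to
$$(1-\theta)\,w_i^{\rm end}+\theta\,\hat w_i,\qquad0\le\theta\le1,$$
where $w_i^{\rm end}$ is the final iterate of the round and $\hat w_i$ is the average of its plays. This requires no extra communication.

**Theorem 3.** Let Assumptions 1–3 hold. If $\theta\ge1/3$, then for every $T$,
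$$R(T)\le\frac{nL^2}\sigma\Big(T_1+\gamma\big\lceil\log_2(T/T_1+1)\big\rceil\Big).$$
If $\theta<1/3$, there is $c_\theta>0$ such that, for all large $T$, some one-dimensional instance has $R(T)\ge c_\theta nL^2T/\sigma$.

*Proof.* Put $\kappa=\theta^2+2(1-\theta)^2$. On $[0,1]$, we have $\kappa\le1$ exactly when $\theta\ge1/3$.

*Upper bound.* Let $E$ and $\hat X$ be the final and average values of $X$ in round $k$. Since $1/a_{k+1}=T_k=2/a_k$, the Cauchy–Schwarz and Jensen inequalities give
$$\frac{\|\theta\hat X+(1-\theta)E\|^2}{a_{k+1}}\le\kappa\Big(\sum_{t\in\text{round }k}\|X_t\|^2+\frac{\|E\|^2}{a_k}\Big).$$
Apply Lemma 2 to every round. If $\kappa\le1$, the initial term of each round after the first is cancelled by the negative terms of the preceding round. So if $k$ rounds have begun, $S\le4/a_1+2\gamma k=2T_1+2\gamma k$. This is the stated bound.

*Lower bound.* Let $k$ be largest such that round $k+1$ ends by time $T$. Then $T_k>T/8$. Take $\mathcal W=[-\frac14,\frac14]$ and $u=0$, and give all nodes the same costs (4) with $|g(t)|\le\frac12$. Fix a small $\delta>0$ and assume $T_k\ge1/\delta$.

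Keep the iterate at $0$ until round $k$. In that round, move it at full speed to $\delta\theta$ and wait there. Then move it at full speed to $2\delta(1-\theta)$, arriving at the last play of the round. The moves take $O(\delta T_k)$ steps, so the average is $\delta\theta+O(\delta^2)$. Round $k+1$ therefore starts at $\delta\kappa+O(\delta^2)$.

Now return to $0$ at full speed and use zero gradients afterwards. Any plays in round $k+2$ have size $O(\delta^2)$. Within each round we have $2g(t)w(t)\ge(w(t)^2-w(t+1)^2)/\eta_t$, with $w(t+1)$ taken before the reset. Hence
$$S\ge T_k\delta^2\big(\kappa^2-2(1-\theta)^2-\theta^2-O(\delta)\big)=T_k\delta^2\big(\kappa^2-\kappa-O(\delta)\big).$$
For $\kappa>1$ and small $\delta$, this is at least a positive multiple of $T$. ∎

In this example the last gradient of every round is zero. The case $\theta=0$ therefore applies to the pseudocode of [1] as written. It says nothing against that algorithm for independent or batch data.

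## VI. Future Work

With predetermined rounds that continue from the last iterate, logarithmic regret requires order $\sqrt T/\ln T$ step sizes, and that many suffice. With enough averaging at the restarts, $O(\log T)$ suffice.

Three questions remain. Our optimal schedule uses the horizon, and the best constants without that knowledge are open. Our lower bound does not cover schedules that react to the data or are randomized, as in the second algorithm of [7]. Finally, for the regret of a single node against all costs (Remark 3), we have found the order in $K$ and $T$ but not the constant that replaces $\gamma$.

## Appendix

The following is a form of the cube-root law of scalar quantization [18].

**Lemma 6.** Let $\mathcal A$ be a nonempty set of at most $K$ positive numbers, and let $\omega(y)=\min\{\varepsilon/4,\min_{a\in\mathcal A}|1-ya|\}$. There is $C$, depending only on $\varepsilon$, such that for every $\Lambda>0$,
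$$\int_{\varepsilon^3\Lambda}^\Lambda\omega(y)^2dy\ge\frac94\,\frac{(1-\varepsilon)^4\Lambda}{(K+C)^2}.$$

*Proof.* Cut the interval at the points $1/a$ that lie in it. Add at most $C-1$ geometrically spaced cuts so that every piece $[b,b']$ has $b'\le(1+\varepsilon/4)b$. On such a piece,
$$|1-ya|\ge\min\{y-b,\,b'-y\}/b'\quad\text{for all }a\in\mathcal A.$$
The right side is at most $\varepsilon/4$, so it also bounds $\omega(y)$ from below. Using $b'-b\ge3b^{2/3}(b'^{1/3}-b^{1/3})$, we obtain
$$\int_b^{b'}\omega^2\,dy\ge\frac{(b'-b)^3}{12b'^2}\ge\frac94(1-\varepsilon)\big(b'^{1/3}-b^{1/3}\big)^3.$$
There are at most $K+C$ pieces, and their differences of cube roots sum to $(1-\varepsilon)\Lambda^{1/3}$. Convexity of the cube completes the proof. ∎
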